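\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hmargin=1in,vmargin=.9in]{geometry}
\usepackage[shortlabels]{enumitem}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\disc}{disc}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{\bf An All-or-Nothing Threshold for Unnormalized Spectral Clustering in the Stochastic Block Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Deng, Ling and Strohmer proved that spectral clustering with the unnormalized Laplacian recovers two balanced communities exactly, down to the information-theoretic limit. We ask what remains of this guarantee below that limit, or with more communities. For any fixed number of communities and logarithmic degrees, we find a sharp threshold. On one side the method labels almost every vertex correctly. On the other it is no better than random guessing, and the same holds for every linear rounding of any bounded number of eigenvectors chosen among polynomially many at the bottom of the spectrum. With three or more communities this failure occurs at parameters where exact recovery is possible, so the optimality theorem holds for two communities only. The proof analyzes the small entries of the low eigenvectors, which decide the rounding and are invisible to $\ell_2$ perturbation theory.
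\end{abstract}

\section{Introduction}

Spectral clustering embeds the vertices of a graph by a few eigenvectors of its Laplacian and rounds the embedding to a partition. The stochastic block model is the standard test of this procedure. In the model $\mathcal G_k(n,p,q)$ the vertices are split into $k$ communities $V_1,\dots,V_k$ of size $n/k$. Edges appear independently, with probability $p$ inside a community and $q$ between communities. Throughout,
\[
p=\alpha\frac{\log n}{n},\qquad q=\beta\frac{\log n}{n},\qquad \gamma=\frac{\alpha+(k-1)\beta}{k},
\]
where $k\ge2$ and $\alpha>\beta>0$ are fixed. The mean degree is about $\gamma\log n$, and $\gamma=1$ is the connectivity threshold. Exact recovery of the communities, or strong consistency, is possible if
\[
s:=(\sqrt\alpha-\sqrt\beta)^2/k>1
\]
and impossible if $s<1$~\cite{ABH16,MNS16,AS15,HWX16}. Weak consistency, which allows $o(n)$ errors, is possible for all $\alpha>\beta$.

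For $k=2$, Deng, Ling and Strohmer~\cite{DLS21} proved that the signs of the Fiedler vector of $L=D-A$ are strongly consistent whenever $s>1$. Their proof passes through an auxiliary condition, called (A1), which keeps the minimum degree above the population eigenvalue $nq$. In our notation (A1) reads $J>1$, where
\begin{equation}\label{eq:J}
J(b):=\gamma-b+b\log(b/\gamma),\qquad J:=J(\beta).
\end{equation}
They also observed in simulations that for $s<1$ the unnormalized method is much worse than the normalized one. This raises three questions. Is (A1) necessary? What do the eigenvectors reveal when it fails? Is the method still optimal for $k\ge3$?

\subsection{Related work and our contributions}

Most rigorous results on these methods are positive. Abbe, Fan, Wang and Zhong~\cite{AFWZ20} showed for $k=2$ that the second adjacency eigenvector is strongly consistent if $s>1$, and otherwise misclassifies an expected fraction at most $n^{-s+o(1)}$. Zhang~\cite{Z23} found the exact error exponent of adjacency-based clustering for general $k$. For the unnormalized Laplacian, Lei~\cite[Theorem 5.3]{L19} proved exact recovery of $k$ communities when the degree is a sufficiently large multiple of $\log n$. Bhaskara et al.~\cite{B24} proved that unnormalized spectral bisection withstands certain semirandom adversaries, again up to a constant in the signal strength. They also constructed nonhomogeneous models on which the normalized method errs on a constant fraction of the vertices.

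The danger posed by small degrees is well known. Von Luxburg, Belkin and Bousquet~\cite{LBB08} identified it for similarity graphs, and Kawamoto and Kabashima~\cite{KK15} studied eigenvector localization in graph partitioning by methods of statistical physics. For Erd\H{o}s--R\'enyi graphs, the bottom of the Laplacian spectrum is governed by vertices of small degree; see~\cite{DR23} and its references. Localization for the adjacency matrix is proved in~\cite{ADK23}.

Localization alone does not show that rounding fails. A vector with one entry close to $1$ and all other entries $\pm1/n$ is localized and nearly orthogonal to the community vector, yet its signs can be perfect. A lower bound for the algorithm must control the small entries. We know of no earlier result that does so for the low eigenvectors of $L$. For $\gamma>1$ we prove the following.

\begin{enumerate}[(i)]
\item If $J\ge1$, unnormalized spectral clustering is weakly consistent. If $J<1$, it classifies a fraction $1/k+O(1/\log n)$ of the vertices correctly. Thus (A1), together with its boundary, is necessary and sufficient even for beating a random guess.
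\item When $J<1$, neither a better threshold nor a few more eigenvectors will help. An oracle that knows the communities may pick any bounded number of the first $n^{1-J-\delta}$ eigenvectors and cut the embedding by any bounded number of hyperplanes. Every cell still meets all communities almost equally.
\item For each $s<k/2$ there are parameters with $J<1$. Hence for every $k\ge3$ the method can be no better than chance while exact recovery is possible.
\end{enumerate}

Several ingredients are borrowed. We use the cavity recursion of~\cite{AAT73}, the $\ell_1$ isometry argument for expanders of~\cite{BGIKS08}, the percolation coupling for broadcasting on trees (see~\cite{EKPS00}), and Erd\H{o}s's antichain argument~\cite{E45}. Studying an eigenvector through the empirical law of its entries is in the spirit of~\cite{BS19}. Our decoupling step extends the leave-one-out method of~\cite{AFWZ20,DLS21}. It removes polynomially many vertices at once, and so needs no gap between neighbouring eigenvalues.

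\subsection{Organization of the paper}
Section~\ref{s:prelim} defines the rounding rules and collects facts about the random graph. Section~\ref{s:main} states the results and explains how they fit together. Section~\ref{s:examples} evaluates the thresholds on examples. All proofs are in Section~\ref{s:proof}.

\subsection{Notation}
We set
\[
d=\gamma\log n,\qquad \theta=1-\beta/\gamma\in(0,1),\qquad \tau=\exp(-\sqrt{\log n}),
\]
so that $nq=(1-\theta)d$. The degree of $x$ is $d_x$. An integer $N$ is \emph{typical} if $|N-d|\le d^{0.9}$. We write $|\cdot|$ for the Euclidean norm on $\R^m$, and $\|\cdot\|$ for the Euclidean norm on $\R^n$ and the spectral norm. For $f:[n]\to\R^m$, let $\|f\|_1=\sum_x|f(x)|$, and let $f_S$ equal $f$ on $S$ and $0$ elsewhere. Positive constants $c,C$ may change from line to line and depend only on the fixed parameters. The number $n$ is always large, and \emph{with high probability} means with probability $1-o(1)$.

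\section{Preliminaries}\label{s:prelim}

\subsection{The Laplacian and linear rounding}
Let $A$ be the adjacency matrix, $D$ the degree matrix and $L=D-A$. Let $0=\lambda_1\le\dots\le\lambda_n$ be the eigenvalues of $L$, with orthonormal eigenvectors $u_1=\ones/\sqrt n,u_2,\dots,u_n$. Let $A^*$ have entries $p$ within communities, including the diagonal, and $q$ between them. Let $P^*$ be the orthogonal projection onto vectors that are constant on each community. The matrix $L^*=dI-A^*$ has eigenvalues $0$, $nq$ and $d$, with spectral projections $u_1u_1^\top$, $P^*-u_1u_1^\top$ and $I-P^*$.

A \emph{linear cut} of $w_1,\dots,w_m\in\R^n$ is a set $\{x:\sum_ic_iw_i(x)>t\}$. An \emph{$m$-rounding} of these vectors is a set obtained from at most $m$ linear cuts by unions, intersections and complements. The coefficients and thresholds may depend on the graph and on the true communities.

\emph{Unnormalized spectral clustering} means splitting the vertices by the sign of $u_2$ when $k=2$, or applying $k$-means to the points $(u_1(x),\dots,u_k(x))$ for general $k$. Any rule that assigns these points to the nearest of $k$ centers, with ties broken by index, produces $k$-roundings. Sign cuts, median cuts and sweep cuts are $1$-roundings.

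The \emph{agreement} of a partition into $k$ sets is the fraction of correctly classified vertices, maximized over relabelings. It is always at least $1/k$. Define
\[
\disc(S)=\frac1n\max_{a,a'}\big||S\cap V_a|-|S\cap V_{a'}|\big|.
\]
If every part $S$ has $\disc(S)\le\delta$, the agreement is at most $1/k+k\delta$.

\subsection{Properties of the random graph}

\begin{lemma}\label{lem:graph}
Fix $\delta>0$ and let $Z_\delta=\{x:|d_x-d|>\delta d\}$. With high probability:
\begin{enumerate}[(i)]
\item $\|A-A^*\|\le C\sqrt d$ and $d_{\max}\le Cd$;
\item every set $U$ with $|U|\le n/d^4$ spans at most $3|U|/2$ edges;
\item $|Z_\delta|\le n^{1-c}$, and every vertex has at most $C$ neighbours in $Z_\delta$;
\item all but $\tau^2n$ vertices have typical degree.
\end{enumerate}
\end{lemma}

The function $J(b)$ decreases continuously from $\gamma$ to $0$ on $(0,\gamma)$. It is the rate function for small degrees.

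\begin{lemma}\label{lem:degrees}
For fixed $0<b<\gamma$ and $K\ge0$,
\[
\PP(d_x\le b\log n+K)=\Theta\big(n^{-J(b)}/\sqrt{\log n}\big).
\]
If $J(b)<1$, then with high probability $n^{1-J(b)+o(1)}$ vertices have degree at most $b\log n$.
\end{lemma}

\section{Main results}\label{s:main}

The lower bound rests on a competition between two factors. An eigenvector satisfies $u(x)=(d_x-\lambda)^{-1}\sum_{y\sim x}u(y)$. A neighbour of $x$ inherits the community of $x$ with probability $\theta$ and otherwise has a uniformly random community. One step of the equation should therefore multiply any difference between communities by $\theta d/(d-\lambda)$, which is less than $1$ exactly when $\lambda<nq$.

Section~\ref{s:eig} determines when such eigenvalues exist. Section~\ref{s:l1} finds the scale of the small entries. Section~\ref{s:law} makes the contraction rigorous and shows that few entries lie near any given hyperplane. Section~\ref{s:fail} draws the conclusions for clustering.

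\subsection{The bottom of the spectrum}\label{s:eig}

\begin{theorem}\label{thm:eig}
Let $\gamma>1$.
\begin{enumerate}[(i)]
\item If $J\ge1$, then $\|\sum_{i\le k}u_iu_i^\top-P^*\|\to0$ in probability.
\item If $J<1$ and $0<\delta<1-J$, there is $\epsilon>0$ such that with high probability
\[
2\epsilon d\le\lambda_i\le nq-2\epsilon d\qquad\text{for all }2\le i\le n^{1-J-\delta}.
\]
Moreover, with high probability $L$ has $n^{1-J+o(1)}$ eigenvalues below $nq$.
\end{enumerate}
\end{theorem}

From now on fix $m\ge1$ and $0<\epsilon<(1-\theta)/4$. An eigenvector of $L$ is \emph{low} if its eigenvalue lies in $[2\epsilon d,\,nq-2\epsilon d]$. A \emph{low space} is the span of $m$ linearly independent low eigenvectors.

\subsection{Delocalization in $\ell_1$}\label{s:l1}

However concentrated its $\ell_2$ mass may be, a low eigenvector spreads a constant share of its $\ell_1$ mass over many vertices.

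\begin{theorem}\label{thm:l1}
With high probability, for every vector $w$ in a low space, every $t\in\R$ and every set $S$ with $|S|\le n/d^{m+7}$,
\[
\sum_{x\notin S}|w(x)-t|\ge c\|w\|_1 .
\]
\end{theorem}

We therefore normalize in $\ell_1$. An eigenbasis may be badly conditioned in this norm, so we allow a nondiagonal matrix of eigenvalues. Let
\[
\M=\Big\{\Lambda\in\R^{m\times m}:\ \big\|\Lambda-\tfrac{nq}{2}I\big\|\le\tfrac{nq}{2}-\epsilon d\Big\}.
\]
A pair $(\Phi,\Lambda)$ with $\Phi:[n]\to\R^m$ and $\Lambda\in\M$ is \emph{admissible} if $\|\Phi\|_1\le n$ and $(L\Phi)(x)=\Lambda\Phi(x)$ for all $x$. Here $L$ acts on each coordinate of $\Phi$.

\begin{lemma}\label{lem:basis}
Suppose $d_{\max}\le Cd$. Every low space has a basis formed by the coordinates of $\Phi$ for an admissible pair $(\Phi,\Lambda)$ with
\begin{equation}\label{eq:basis}
\sum_x|\ip{e}{\Phi(x)}|\ge cn|e|\qquad\text{for all }e\in\R^m .
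\end{equation}
\end{lemma}

\subsection{The distribution of the entries}\label{s:law}

We first remove the effect of exceptional degrees from the Laplacian. For a graph on $[n]$ with adjacency matrix $B$, let $H=\hat D-B$. The diagonal matrix $\hat D$ holds the degrees of this graph, except that each degree differing from $d$ by more than $\epsilon d/20$ is replaced by $d$.

\begin{lemma}\label{lem:green}
Suppose $\|B-A^*\|\le C\sqrt d$ and all degrees are at most $Cd$. For every $\Lambda\in\M$, the operator $f\mapsto Hf-\Lambda f$ on functions $f:[n]\to\R^m$ has an inverse $G$, with $m\times m$ blocks $G_{xy}$. There is a symmetric matrix $g$, independent of $\Lambda$, such that
\[
\|G_{xy}\|\le g_{xy}\le C_0/d,\qquad \sum_yg_{xy}\le \exp\Big(\frac{C\log n}{\log\log n}\Big)=n^{o(1)} .
\]
\end{lemma}

We take the constant $C_0$ to be at least $1/\theta$. A \emph{state} is a point of
\[
\X=\{(\phi,\Gamma)\in\R^m\times\R^{m\times m}:\|\Gamma\|\le C_0/d\},
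\]
with distance $|\phi-\phi'|+\|\Gamma-\Gamma'\|$. Given $\Lambda\in\M$ and a typical number $N$ of states $(\phi_i,\Gamma_i)$, the \emph{cavity map} $F$ returns the state $(\phi,\Gamma)$ defined by
\begin{equation}\label{eq:F}
K_i=(I+\Gamma_i)^{-1},\qquad \Gamma=\Big(\sum_{i=1}^NK_i-\Lambda\Big)^{-1},\qquad \phi=\sum_{i=1}^N\Gamma K_i\phi_i .
\end{equation}
Let $\nu=(\nu_1,\dots,\nu_k)$ be laws on $\X$ with average $\bar\nu$. Define $(\T\nu)_a$ as the law of the output of $F$ when $N$ is Poisson$(d)$ conditioned to be typical and the inputs are independent with law $\theta\nu_a+(1-\theta)\bar\nu$.

Write $\mu\approx_{\eta,\delta}\mu'$ if the two laws have a coupling in which the distance exceeds $\eta$ with probability at most $\delta$. We abbreviate $\approx_{\eta,\eta}$ to $\approx_\eta$ and apply the notation to $k$-tuples componentwise. Both parameters add along a chain of such relations.

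For an admissible pair, take $B=A$ in Lemma~\ref{lem:green}, put $\xi(x)=(\Phi(x),G_{xx})$, and let $\nu_a$ be the empirical law of $\xi(x)$ over $x\in V_a$.

\begin{theorem}\label{thm:fixed}
With high probability, $\nu\approx_{C\tau}\T\nu$ for all admissible pairs simultaneously.
\end{theorem}

The idea is that an admissible $\Phi$ is determined by $\Lambda$ and its values at the vertices of exceptional degree. We remove a random set that is much larger than this exceptional set but much smaller than $n$. Its edges supply enough randomness for a union bound over all candidates for $\Phi$. Iterating the theorem gives the two facts we need.

\begin{theorem}\label{thm:law}
With high probability the following hold for every low space, with $(\Phi,\Lambda)$ as in Lemma~\ref{lem:basis}.
\begin{enumerate}[(i)]
\item For all $a,a'$, we have $\nu_a\approx_\eta\nu_{a'}$ with $\eta=\exp(-c(\log\log n)^2)$.
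\item For all $a$, all unit vectors $e\in\R^m$ and all $t\in\R$,
\[
\nu_a\big(|\ip{e}{\phi}-t|\le d^{-m-11}\big)\le C/d .
\]
\end{enumerate}
\end{theorem}

\subsection{The all-or-nothing threshold}\label{s:fail}

Our main lower bound holds for all $\alpha>\beta>0$.

\begin{theorem}\label{thm:main}
There is $C=C(k,\alpha,\beta,m,\epsilon)$ such that, with high probability, every $m$-rounding $S$ of any $m$ low eigenvectors of $L$ satisfies $\disc(S)\le C/\log n$.
\end{theorem}

\begin{theorem}\label{thm:dichotomy}
Let $k\ge2$, $\alpha>\beta>0$ and $\gamma>1$.
\begin{enumerate}[(i)]
\item If $J\ge1$, unnormalized spectral clustering has agreement $1-o(1)$ with high probability.
\item If $J<1$, it has agreement $1/k+O(1/\log n)$ with high probability. For fixed $m$ and $0<\delta<1-J$, the same bound holds simultaneously for all partitions into $k$ sets, each an $m$-rounding of $m$ vectors from $\{u_i:i\le n^{1-J-\delta}\}$.
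\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:k}
Fix $k\ge2$ and $0<s<k/2$, and let $\sqrt\alpha=\sqrt\beta+\sqrt{ks}$. For every sufficiently large constant $\beta$, unnormalized spectral clustering has agreement $1/k+O(1/\log n)$ with high probability.
\end{corollary}

For $k=2$, the constant in the hypothesis $\sqrt\alpha-\sqrt\beta>\sqrt2$ of~\cite{DLS21} therefore cannot be lowered for the unnormalized method, even if exact recovery is weakened to beating a random guess. For $k\ge3$, the method can fail completely when the signal exceeds the exact recovery threshold by any factor below $k/2$.

The theorems keep $m$ fixed and make no claim about arbitrary nonlinear functions of the eigenvectors. The assumption $\gamma>1$ excludes only the connectivity threshold and the disconnected regime, where $\lambda_2=0$.

\section{Numerical examples}\label{s:examples}

The table evaluates $s$ and $J$ from their formulas. Its last column follows from Theorem~\ref{thm:dichotomy} and, in the first row, from~\cite{DLS21}. No simulation is involved.

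\begin{center}
\begin{tabular}{ccc|cc|l|l}
$k$&$\alpha$&$\beta$&$s$&$J$&Exact recovery&Unnormalized method\\\hline
2&10&2&1.53&1.80&possible&strongly consistent\\
2&5.5&1&0.90&1.07&impossible&weakly consistent\\
2&5&1&0.76&0.90&impossible&agreement $\to1/2$\\
3&34&16&1.12&0.90&possible&agreement $\to1/3$\\
10&49&9&1.60&0.69&possible&agreement $\to1/10$
\end{tabular}
\end{center}

In the third row the adjacency eigenvector makes at most $n^{0.24}$ errors in expectation~\cite{AFWZ20}, while every threshold cut of the Fiedler vector makes $n/2-O(n/\log n)$.

\section{Proofs}\label{s:proof}

\subsection{Proofs for Section 2.2}

\begin{proof}[\bf Proof of Lemma~\ref{lem:graph}]
By~\cite[Theorem 5.2]{LR15}, a graph with independent edges of probability at most $d_0/n$, where $d_0\ge c\log n$, has $\|A-\E A\|\le C\sqrt{d_0}$ with high probability. Also $\|\E A-A^*\|=p$. The degree bound in (i), the size bound in (iii), and (iv) follow from the Chernoff and Markov inequalities.

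For (ii), the probability that some set of size $j\le n/d^4$ spans at least $3j/2$ edges is at most
\[
(en/j)^j(jp)^{3j/2}\le(Cd^3j/n)^{j/2}\le(C/d)^{j/2}.
\]
These bounds sum to $o(1)$.

For (iii), fix a vertex and $j$ potential neighbours, with $j$ constant. The degrees of these $j$ vertices into the remaining $n-j-1$ vertices are independent. Each differs from $d$ by more than $\delta d/2$ with probability at most $n^{-c}$, where $c$ does not depend on $j$. So some vertex has $j$ neighbours in $Z_\delta$ with probability at most $n(np)^jn^{-cj}$, which is $o(1)$ for $j>1/c$.
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:degrees}]
The degree is a sum of two independent binomials. Comparing each mass function with the Poisson one gives $\PP(d_x=j)=(1+o(1))e^{-d}d^j/j!$ uniformly for $j\le d$. For $j\le b\log n+K$ the Poisson masses grow at least geometrically, so the last one determines the order of their sum. Stirling's formula gives the first claim.

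Deleting the possible edge $xy$ makes $d_x$ and $d_y$ independent, and increases each lower tail probability by a factor at most $(1-p)^{-1}$. Chebyshev's inequality now gives the second claim.
\end{proof}

\subsection{Proofs for Section 3.1}

\begin{proof}[\bf Proof of Theorem~\ref{thm:eig}]
Let $W=A-A^*$. Write a unit vector $u\perp\ones$ as $u=v+f$ with $v=P^*u$. Then $\|v\|_\infty\le\sqrt{k/n}$, $A^*f=0$, and $(L-nq)v=\diag(W\ones)v-Wv$. Hence
\begin{equation}\label{eq:vf}
\|(L-nq)v\|\le C\sqrt d,\qquad \ip{f}{Lf}=\sum_xd_xf(x)^2-\ip{f}{Wf}.
\end{equation}

(i) By Lemma~\ref{lem:degrees} and a union bound, $\Delta:=d_{\min}-nq\to\infty$ in probability, including when $J=1$. Let $S=\{x:d_x<(1-\theta/2)d\}\subset Z_{\theta/2}$. By Lemma~\ref{lem:graph}(iii), the submatrix of $W$ on $S$ has norm at most $C+p|S|=O(1)$. Bounding the other blocks of $W$ by $C\sqrt d$ and applying the arithmetic-geometric mean inequality to the cross term gives
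\[
\ip{f}{(L-nq)f}\ge(\Delta-C)\|f_S\|^2+\tfrac{\theta d}{4}\|f_{S^c}\|^2 .
\]
The entries of $(L-nq)v$ are $O(d/\sqrt n)$, so its restriction to $S$ has norm $o(1)$.

With high probability each pair of communities is joined by $qn^2/k^2+O(\sqrt n\log n)$ edges. Thus $\ip{v}{Lv}=nq\|v\|^2+o(1)$ uniformly in $v$, and $\lambda_k\le nq+o(1)$ by the min-max principle. For a unit vector $u$ in the span of $u_2,\dots,u_k$ we obtain
\[
o(1)\ge\ip{u}{(L-nq)u}\ge-o(1)-C\sqrt d\,\|f_{S^c}\|+(\Delta-C)\|f_S\|^2+\tfrac{\theta d}{4}\|f_{S^c}\|^2 .
\]
Therefore $\|f\|^2=O(1/\Delta+1/d)$. Both projections have rank $k$, so (i) follows.

(ii) Since $J(0+)=\gamma>1$, Lemma~\ref{lem:degrees} gives $d_{\min}\ge cd$. By~\eqref{eq:vf}, $\lambda_2\ge\min(nq,d_{\min})-C\sqrt d\ge cd$.

Let $S_b=\{x:d_x\le b\log n\}$ and choose $b<\beta$ with $J(b)<J+\delta$. Then $|S_b|\ge n^{1-J-\delta}$, and $S_b$ induces a graph of bounded degree. Testing on vectors supported in $S_b$ gives $\lambda_{|S_b|}\le b\log n+C$. This proves the displayed bounds.

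For $\beta<b<\gamma$, equation~\eqref{eq:vf} shows that $\ip{f}{Lf}>nq\|f\|^2$ for all nonzero $f$ with $P^*f=0$ that vanish on $S_b$. So at most $k+|S_b|$ eigenvalues lie below $nq$. Letting $b\to\beta$ from both sides gives the count.
\end{proof}

\subsection{Proofs for Section 3.2}

\begin{proof}[\bf Proof of Theorem~\ref{thm:l1}]
We work on the event of Lemma~\ref{lem:graph}.

\emph{Step 1: expansion.} Let $|T|\le n/d^6$ and let $Y$ be the set of vertices with at least two neighbours in $T$. Then $|T\cup Y|\le n/d^4$. If $T\cup Y$ spans $E$ edges, we have
\[
2|Y\setminus T|\le E\le\tfrac32(|T|+|Y\setminus T|).
\]
So $|Y\setminus T|\le3|T|$ and $E\le6|T|$. There are thus at most $12|T|$ adjacent pairs in $T\times Y$.

Let $f$ have at most $n/d^6$ nonzero entries, at vertices $x_1,x_2,\dots$ listed by decreasing $|f|$. Let $n_j$ count the neighbours of $x_j$ that are adjacent to some $x_i$ with $i<j$. The bound above gives $\sum_{i\le j}n_i\le12j$. In each entry of $Af$, keep the earliest term and subtract the absolute values of the others. Summation by parts gives
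\begin{equation}\label{eq:rip}
\|Af\|_1\ge\sum_j(d_{x_j}-2n_j)|f(x_j)|\ge\sum_x(d_x-24)|f(x)| .
\end{equation}

\emph{Step 2: one eigenvalue.} Let $2\epsilon d\le\lambda\le d$ and $U=\{x:d_x\le3\lambda/4\}\subset Z_{1/5}$. Since $d_x-|d_x-\lambda|=\min(\lambda,2d_x-\lambda)$, inequality~\eqref{eq:rip} implies
\[
\|(L-\lambda)f\|_1\ge\tfrac\lambda2\|f_{U^c}\|_1-\lambda\|f_U\|_1-24\|f\|_1 .
\]
Using only the rows in $U$, together with Lemma~\ref{lem:graph}(iii), we also have
\[
\|(L-\lambda)f\|_1\ge\tfrac\lambda4\|f_U\|_1-C\|f\|_1 .
\]
Adding six times the second inequality to the first yields $\|(L-\lambda)f\|_1\ge cd\|f\|_1$.

\emph{Step 3: a low space.} Let $P$ be the monic polynomial of degree $m$ whose roots are the eigenvalues of the low space. Put $f=w-t\ones$. Then $P(L)f=\sigma\ones$ for a scalar $\sigma$. Each factor of $P(L)$ enlarges a support by a factor at most $Cd$, and $(Cd)^m|S|\le n/d^6$. So Step 2 applies $m$ times and gives
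\[
\|P(L)f_S\|_1\ge(cd)^m\|f_S\|_1 .
\]
The vector $P(L)f_S=\sigma\ones-P(L)f_{S^c}$ vanishes on at least half of the vertices. Hence $|\sigma|n\le2\|P(L)f_{S^c}\|_1$, and
\[
\|P(L)f_S\|_1\le3\|P(L)f_{S^c}\|_1\le3(Cd)^m\|f_{S^c}\|_1 .
\]
Thus $\|f\|_1\le C\|f_{S^c}\|_1$. Finally $w\perp\ones$ gives $n|t|\le\|f\|_1$, so $\|w\|_1\le2\|f\|_1$.
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:basis}]
By John's ellipsoid theorem, the low space has a Euclidean norm $|\cdot|_*$ with $|w|_*/\sqrt m\le\|w\|_1/n\le|w|_*$. In this norm $L$ has operator norm at most $2\sqrt m\,d_{\max}$. Its eigenvalues $\mu_i$ on the space are real, so Schur triangularization gives a $|\cdot|_*$-orthonormal basis with
\[
Lw_i=\mu_iw_i+\sum_{j<i}t_{ij}w_j,\qquad |t_{ij}|\le Cd .
\]
Take $\Phi=(\delta w_1,\delta^2w_2,\dots,\delta^mw_m)$. The matrix $\Lambda$ has diagonal entries $\mu_i$ and entries $\delta^{i-j}t_{ij}$ below the diagonal. For a small constant $\delta\le1/2$, its off-diagonal part has norm at most $\epsilon d$, so $\Lambda\in\M$. Also $\|\Phi\|_1\le n$, and~\eqref{eq:basis} holds with $c=\delta^m/\sqrt m$.
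\end{proof}

\subsection{Proofs for Section 3.3}

\subsubsection*{The resolvent and the cavity map}

\begin{proof}[\bf Proof of Lemma~\ref{lem:green}]
Let $\Omega$ be the closed complex disc with center $nq/2$ and radius $(nq-\epsilon d)/2$. Each $\zeta\in\Omega$ is at distance at least $\epsilon d/2$ from $0$, $nq$ and $d$. The spectral projections of $L^*$ have $\ell_1$ operator norms at most $1$, $2$ and $2$. So $(L^*-\zeta)^{-1}$ has norm at most $10/(\epsilon d)$ on both $\ell_1$ and $\ell_2$. The entries of $\hat D-dI$ are at most $\epsilon d/20$ in absolute value, so $Q=(\hat D-A^*-\zeta)^{-1}$ has norm at most $20/(\epsilon d)$ on both spaces.

The matrix $W=B-A^*$ has norm $O(\sqrt d)$ on $\ell_2$ and $O(d)$ on $\ell_1$. Therefore
\[
(H-\zeta)^{-1}=\sum_{j\ge0}(QW)^jQ
\]
converges and has $\ell_2$ norm $O(1/d)$. The $\ell_1$ norm of the $j$th term is at most $\min\{C^j,\sqrt n\,(C/\sqrt d)^j\}$. Splitting the sum at $j_0=\lceil\log n/\log d\rceil$ bounds its $\ell_1$ norm by $C^{j_0}$.

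The spectrum of $\Lambda\in\M$ lies inside $\Omega$, and $\|(\zeta-\Lambda)^{-1}\|\le2/(\epsilon d)$ on $\partial\Omega$. Diagonalizing $H$ and applying Cauchy's formula gives
\[
G_{xy}=\frac1{2\pi i}\oint_{\partial\Omega}\big[(H-\zeta)^{-1}\big]_{xy}\,(\zeta-\Lambda)^{-1}\,\mathrm d\zeta .
\]
Take $g_{xy}=(\pi\epsilon d)^{-1}\oint_{\partial\Omega}|[(H-\zeta)^{-1}]_{xy}|\,|\mathrm d\zeta|$.
\end{proof}

We record some estimates for~\eqref{eq:F}. We have $K_i=I+O(1/d)$, $\sum_iK_i=dI+O(d^{0.9})$ and $\|\Lambda\|\le(1-\theta-\epsilon)d$. Hence $\|\Gamma\|\le1/(\theta d)$, so $F$ takes values in $\X$. Moreover,
\begin{equation}\label{eq:weight}
\Gamma K_i=(dI-\Lambda)^{-1}+O(d^{-1.1}),\qquad \|\Gamma K_i\|\le\frac{\kappa}{\theta N},\qquad\text{where }\kappa:=\frac{\theta}{\theta+\epsilon/2}<1 .
\end{equation}
For two lists of the same length, put $\Delta_i=\|\Gamma_i-\Gamma_i'\|$. The identity $X^{-1}-Y^{-1}=X^{-1}(Y-X)Y^{-1}$ gives
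\begin{gather}
\|\Gamma-\Gamma'\|\le\frac{C}{d^2}\sum_j\Delta_j,\qquad
\|\Gamma K_i-\Gamma'K_i'\|\le\frac{C\Delta_i}{d}+\frac C{d^2}\sum_j\Delta_j,\label{eq:lipG}\\
|\phi-\phi'|\le\frac{\kappa}{\theta N}\sum_i|\phi_i-\phi_i'|+\frac Cd\,\max_j\Delta_j\sum_i|\phi_i| .\label{eq:lipphi}
\end{gather}

\begin{lemma}\label{lem:stable}
Suppose $\nu\approx_{\eta,\delta}\nu'$ and $\E|\phi|\le k$ under each $\nu_a$. Then $\T\nu\approx_{Ct\eta,\;2d\delta+1/t}\T\nu'$ for every $t\ge1$.
\end{lemma}
\begin{proof}
Use the same $N\le2d$ and couple the inputs. All pairs are within $\eta$ except with probability $2d\delta$. Also $\sum_i|\phi_i|\le2kdt$ except with probability $1/t$. Apply~\eqref{eq:lipG} and~\eqref{eq:lipphi}.
\end{proof}

\begin{lemma}\label{lem:sample}
Let $\mu$ be a law on $\X$ with $\E|\phi|\le C$. Draw $n_0\ge\sqrt n$ samples, either independently from $\mu$ or without replacement from a population with empirical law $\mu$. Their empirical law is $\approx_{C\tau}\mu$ except with probability $\exp(-n_0n^{-o(1)})$.
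\end{lemma}
\begin{proof}
The region $|\phi|>1/\tau$ has mass $O(\tau)$. Partition the rest of $\X$ into $Q\le\tau^{-C}=n^{o(1)}$ cells of diameter at most $\tau$. Hoeffding's inequality holds for both kinds of sampling~\cite{H63}. It shows that all cell frequencies are correct to within $\tau/Q$, except with probability $2Q\exp(-2n_0\tau^2/Q^2)$. Couple the two laws within cells.
\end{proof}

\subsubsection*{Leaving out many vertices}

\begin{proof}[\bf Proof of Theorem~\ref{thm:fixed}]
Let $0<c_0<1/2$ be a small constant, and set $\rho=n^{-c_0}$ and $n_0=\lceil\rho n\rceil$. Independently of the graph, choose a uniformly random set $R$ with $n_0$ vertices in each community. Delete all edges meeting $R$, and mark the objects of the resulting graph by primes. We have
\[
\|A'-A^*\|\le\|A-A^*\|+p\sqrt{2n|R|},
\]
so with high probability Lemma~\ref{lem:green} applies to $A'$ and gives $H'$, $G'$ and $g'$.

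Let $Z=\{y\notin R:|d_y'-d|>\epsilon d/20\}$. For $y\notin R$ we have $\E d_y'=(1+o(1))d$. If $c_0$ is small enough, the Chernoff and Markov inequalities give $|Z|\le\rho^2n$ with high probability. Given $(R,A')$, the edges between $R$ and $R^c$ are still independent with their original probabilities.

\medskip
\emph{Step 1: most removed vertices do not interact.}
Let $Y$ be the set of vertices outside $R$ with a neighbour in $R$. Given $(R,A')$, the events $\{y\in Y\}$ are independent, each of probability at most $Cd\rho$. Put $\tilde g_{yz}=g'_{yz}$ if $g'_{yz}\le\sqrt\rho$, and $\tilde g_{yz}=0$ otherwise.

For fixed $z$, the variable $X=\rho^{-1/2}\sum_{y\in Y}\tilde g_{yz}$ is a sum of independent $[0,1]$-valued terms with total mean $o(1)$. So $\E e^X=O(1)$, and with high probability
\begin{equation}\label{eq:offdiag}
\sum_{y\in Y}\tilde g_{yz}\le2\sqrt\rho\log n\qquad\text{for all }z .
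\end{equation}

Call $x\in R$ \emph{clean} if it has typical degree and each of its neighbours $y$ satisfies the following: $y$ has typical degree, $y\notin R$, $y$ has no other neighbour in $R$, and $g'_{yz}\le\sqrt\rho$ for all $z\in Y\setminus\{y\}$.

The expected number of pairs $y\ne z$ in $Y$ with $g'_{yz}>\sqrt\rho$ is at most
\[
n^{1+o(1)}\rho^{-1/2}(Cd\rho)^2\le n^{o(1)}\sqrt\rho\,n_0 .
\]
The expected numbers of edges inside $R$, and of vertices with two neighbours in $R$, are at most $n^{o(1)}\rho n_0$. Each such defect affects at most $Cd$ vertices of $R$. By Lemma~\ref{lem:graph}, at most $Cd\tau^2n$ vertices have an atypical degree or a neighbour of atypical degree, and $R$ is independent of this set. By Markov's inequality, with high probability all but $\tau n_0$ vertices of $R$ are clean.

\medskip
\emph{Step 2: a law of large numbers for all candidates.}
A \emph{candidate} is a pair $(\Lambda,h)$, with $\Lambda\in\M$ and $h:[n]\to\R^m$ supported on $Z$, such that $\Psi:=G'h$ has $\|\Psi\|_1\le2n$. The set of candidates depends only on $(R,A')$. For a candidate, put $\xi'(y)=(\Psi(y),G'_{yy})$ and let $\nu_a'$ be its empirical law on $V_a$. For $x\in R$ define
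\[
\hat\xi(x)=(\hat\phi(x),\hat\Gamma(x))=F\big(\xi'(y):y\sim x,\ y\notin R\big),
\]
with $\hat\xi(x)=(0,0)$ if the number of inputs is not typical. Let $\hat\nu_a$ be the empirical law of $\hat\xi$ on $R\cap V_a$. We claim that with high probability
\begin{equation}\label{eq:lln}
\hat\nu\approx_{C\tau}\T\nu'\qquad\text{for all candidates.}
\end{equation}

Condition on $(R,A')$ and fix a candidate. The states $\hat\xi(x)$, $x\in R\cap V_a$, are independent and identically distributed, and $\E|\hat\phi|\le(C/d)\,p\|\Psi\|_1\le C$. Their law is within total variation distance $\tau$ of $(\T\nu')_a$. To see this, give every $y\in[n]$ an independent Poisson$(A^*_{xy})$ multiplicity as an input. This costs at most $np^2+|R|p$ in total variation, and yields Poisson$(d)$ independent inputs with law $\theta\nu_a'+(1-\theta)\bar\nu'$. Conditioning their number to be typical costs $\exp(-cd^{0.8})$. By Lemma~\ref{lem:sample}, the relation in~\eqref{eq:lln} fails for this candidate with probability at most $\exp(-n_0n^{-o(1)})$.

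Since $h=(H'-\Lambda)\Psi$, the candidates lie in a ball of radius $n^2$ in dimension $m^2+m|Z|$. They have an $n^{-10}$-net, consisting of candidates, of size at most $\exp(C\rho^2n\log n)$. As $n_0\ge\rho n$, a union bound covers the net. By the resolvent identity, moving a candidate by $n^{-10}$ moves each $\xi'(y)$ by at most $n^{-7}$. Since $|\Psi(y)|\le2n$, it moves the output of~\eqref{eq:F} on any typical list of these states by at most $1/n$. This proves~\eqref{eq:lln}.

\medskip
\emph{Step 3: choosing $R$ for a given eigenvector.}
The events above do not refer to any particular admissible pair. By Fubini's theorem, with high probability the graph satisfies Lemma~\ref{lem:graph}, and these events hold for at least half of the choices of $R$. Fix such a graph and \emph{any} admissible pair $(\Phi,\Lambda)$. Define
\[
\chi(y)=\sum_{x\in R,\ x\sim y}\big(\Phi(x)-\Phi(y)\big)\quad(y\notin R),\qquad \chi=0\text{ on }R .
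\]
The average of $\|\chi\|_1+\|\Phi_R\|_1$ over $R$ is $O(dn_0)$. By Markov's inequality and Lemma~\ref{lem:sample}, we can choose $R$ so that the events above hold,
\[
\|\chi\|_1+\|\Phi_R\|_1\le Cdn_0,
\]
and the empirical law of $\xi$ on $R\cap V_a$ is $\approx_{C\tau}\nu_a$ for each $a$.

The matrix $H'$ has no entries between $R$ and $R^c$, and its rows outside $R\cup Z$ are those of $L'$. The equation $L\Phi=\Lambda\Phi$ therefore gives $(H'-\Lambda)\Phi_{R^c}=h+\chi$ with $h$ supported on $Z$. Thus
\begin{equation}\label{eq:split}
\Phi_{R^c}=\Psi+G'\chi,\qquad\Psi=G'h .
\end{equation}
It follows that $\|\Phi-\Psi\|_1\le n^{o(1)}n_0$. In particular $(\Lambda,h)$ is a candidate.

The entries of $H-H'$ have total absolute value at most $Cd^2n_0$. From $G-G'=G(H'-H)G'$ we get
\[
\sum_y\|G_{yy}-G'_{yy}\|\le\sum_{z,z'}|(H-H')_{zz'}|\sum_yg_{yz}g'_{z'y}\le n^{o(1)}n_0 .
\]
The average distance between $\xi(y)$ and $\xi'(y)$ is thus at most $n^{o(1)}\rho$, so $\nu\approx_{\rho^{1/3}}\nu'$. Lemma~\ref{lem:stable} with $t=1/\tau$ gives
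\begin{equation}\label{eq:TT}
\T\nu\approx_{2\tau}\T\nu' .
\end{equation}

\medskip
\emph{Step 4: reinserting a clean vertex.}
Let $x$ be clean, with neighbours $y_1,\dots,y_N$. Put $\Gamma_i=G'_{y_iy_i}$ and $K_i=(I+\Gamma_i)^{-1}$. Since $\chi$ is supported on $Y$, equation~\eqref{eq:split} reads
\[
\Phi(y_i)=\Psi(y_i)+\Gamma_i\chi(y_i)+\mathrm{err}(y_i),\qquad |\mathrm{err}(y_i)|\le\sum_z\tilde g_{y_iz}|\chi(z)| .
\]
Also $\chi(y_i)=\Phi(x)-\Phi(y_i)$, so $\chi(y_i)=K_i\big(\Phi(x)-\Psi(y_i)-\mathrm{err}(y_i)\big)$. The eigenvector equation at $x$ is $\sum_i\chi(y_i)=\Lambda\Phi(x)$. Solving it gives
\[
\Phi(x)=\hat\phi(x)+\sum_i\hat\Gamma(x)K_i\,\mathrm{err}(y_i).
\]
Clean vertices have disjoint neighbourhoods. By~\eqref{eq:offdiag},
\[
\sum_{x\text{ clean}}|\Phi(x)-\hat\phi(x)|\le\frac Cd\sqrt\rho\,\log n\,\|\chi\|_1\le n^{o(1)}\sqrt\rho\,n_0 .
\]

For the second component of the state, take the matrix-valued function $f(y)=G_{yx}$. It satisfies $(H'-\Lambda)f_{R^c}=\tilde\chi$, where $\tilde\chi=((H'-H)f)_{R^c}$. This function is supported on $Y$, its values have norm $O(1)$, and $\tilde\chi(y_i)=f(x)-f(y_i)$. By~\eqref{eq:offdiag} and the symmetry of $\tilde g$,
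\[
f(y_i)=\Gamma_i\tilde\chi(y_i)+O(\sqrt\rho\log n),\qquad\text{so}\qquad \tilde\chi(y_i)=K_if(x)+O(\sqrt\rho\log n).
\]
The equation for $f$ at $x$ is $\sum_i\tilde\chi(y_i)-\Lambda f(x)=I$. Hence $G_{xx}=\hat\Gamma(x)+O(\sqrt\rho\log n)$.

So $\xi(x)$ and $\hat\xi(x)$ are within $\tau$ for all but $2\tau n_0$ vertices of $R$. By the choice of $R$, we have $\nu\approx_{C\tau}\hat\nu$. Combining this with~\eqref{eq:lln} and~\eqref{eq:TT} proves the theorem.
\end{proof}

\subsubsection*{Contraction and anticoncentration}

\begin{proof}[\bf Proof of Theorem~\ref{thm:law}]
We work on the events of Theorems~\ref{thm:l1} and~\ref{thm:fixed}. Apply Lemma~\ref{lem:stable} repeatedly to the pair $\nu,\T^r\nu$ with $t=\exp((\log n)^{1/4})$. This gives $\nu\approx_{\eta_r,\delta_r}\T^r\nu$, where $\eta_0=\delta_0=0$ and
\[
\eta_{r+1}=Ct\eta_r+C\tau,\qquad\delta_{r+1}=2d\delta_r+1/t+C\tau .
\]
Thus $\eta_r\le(Ct)^r\tau$ and $\delta_r\le(Cd)^r/t$. In particular,
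\begin{equation}\label{eq:iterate}
\nu\approx_{\exp(-(\log n)^{1/5})}\T^r\nu\qquad\text{for all }r\le(\log\log n)^2 .
\end{equation}

(i) We couple $(\T^r\nu)_a$ and $(\T^r\nu)_{a'}$ by induction on $r$, starting from any coupling. For the next level use the same $N$ in both copies. Each pair of inputs is, with probability $1-\theta$, one common sample from the average of $\T^r\nu$. With probability $\theta$ it is drawn from the coupling at level $r$.

By~\eqref{eq:lipG}, the coupling at level $r$ has $\|\Gamma-\Gamma'\|\le(C/d)^{r+1}$ almost surely. By~\eqref{eq:weight}, each component of $\T^r\nu$ has $\E|\phi|\le k(\kappa/\theta)^r$. So~\eqref{eq:lipphi} shows that $E_r=\E|\phi-\phi'|$ satisfies
\[
E_0\le2k,\qquad E_{r+1}\le\kappa E_r+(C/d)^{r+1}.
\]
Hence $E_r\le C\kappa^r$. Take $r=\lfloor(\log\log n)^2\rfloor$, and apply Markov's inequality and~\eqref{eq:iterate}.

\medskip
(ii) Fix $r=m+10$. By~\eqref{eq:iterate}, it suffices to show that under $(\T^r\nu)_a$ the variable $\ip e\phi$ lies in any given interval of length $cd^{-r}$ with probability $O(1/d)$.

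\emph{Step 1: two separated sets of vertices.}
Let $w(x)=\ip{e}{(I-\Lambda/d)^{-r}\Phi(x)}$. This vector lies in the low space. Both $I-\Lambda/d$ and its inverse are bounded, so $|w|\le C|\Phi|$, and $\|w\|_1\ge cn$ by~\eqref{eq:basis}. Let $t_0=O(1)$ be a median of $w$. Theorem~\ref{thm:l1} with $S=\{|\Phi|>d^{m+7}\}$ gives
\[
\sum_{x\notin S}|w(x)-t_0|\ge c_1n .
\]
The vertices with $|w-t_0|<\frac{c_1}4(1+|\Phi|)$ contribute at most $c_1n/2$. Every other vertex outside $S$ contributes at most $Cd^{m+7}$. After replacing $e$ by $-e$ if necessary, we obtain a set $B_1$ of at least $cn/d^{m+7}$ vertices with $w-t_0\ge\frac{c_1}4(1+|\Phi|)$. The set $B_0=\{w\le t_0,\ |\Phi|\le4\}$ has at least $n/4$ vertices. With $c_2=c_1/20$,
\begin{equation}\label{eq:sep}
w(y^1)-w(y^0)\ge c_2\big(1+|\Phi(y^0)|+|\Phi(y^1)|\big)\qquad(y^0\in B_0,\ y^1\in B_1).
\end{equation}

\emph{Step 2: fair coins at the leaves.}
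A sample of $(\T^r\nu)_a$ is computed on a tree of depth $r$ with typical offspring numbers. The root has label $a$. Each child copies its parent's label with probability $\theta$ and otherwise takes a uniform label. Each leaf $z$ receives the state $\xi(y_z)$, with $y_z$ uniform in the community of its label, and $F$ is applied upwards.

Condition on the tree and on the labels of the internal nodes. The $y_z$ are then independent, and each takes every value in $[n]$ with probability between $(1-\theta)/n$ and $k/n$. We may therefore generate $y_z$ as follows. With probability $d^{-m-8}$ the leaf is \emph{active}, and we draw $y_z^0\in B_0$ and $y_z^1\in B_1$ uniformly. Otherwise we draw $y_z^0=y_z^1$ from the residual law. An independent fair coin then selects $y_z$ from $y_z^0,y_z^1$.

Put $\psi_z=|\Phi(y_z^0)|+|\Phi(y_z^1)|$, so that $\E\psi_z\le2k$. Let $j(z,z')$ be the height above the leaves of the lowest common ancestor of $z$ and $z'$, and set
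\[
X_z=\sum_{z'\ne z}d^{-2j(z,z')}\psi_{z'} .
\]
At most $(2d)^j$ leaves have $j(z,z')=j$, so $\E X_z\le C/d$. Also $X_z$ is independent of whether $z$ is active. Call $z$ \emph{good} if it is active and $X_z\le c_3$, for a small constant $c_3$. This does not depend on the coins.

The expected number $\mu$ of active leaves is at least $(d/2)^rd^{-m-8}\ge cd^2$. The expected number of active leaves that are not good is $O(\mu/d)$. By the Chebyshev and Markov inequalities, there are at least $\mu/4$ good leaves except with probability $O(1/d)$. Assume this, and condition on everything except the coins of the good leaves.

\emph{Step 3: monotonicity.}
The value at the root is $\phi=\sum_zM_z\Phi(y_z)$, where $M_z$ is the product of the $r$ factors $\Gamma K_i$ on the path to $z$. By~\eqref{eq:weight}, whatever the coins,
\[
M_z=(dI-\Lambda)^{-r}+O(d^{-r-0.1}).
\]
Switch the coin of a good leaf $z$ from $0$ to $1$. By~\eqref{eq:lipG}, the matrix $\Gamma$ at its ancestor of height $j\ge0$ changes by $O(d^{-2j-1})$. All other matrices $\Gamma$ are unchanged.

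Consider $z'\ne z$ and let $j=j(z,z')$. On the path to $z'$, the factors whose upper node has height less than $j$ are unchanged. By~\eqref{eq:lipG}, each remaining factor changes by $O(d^{-2j-1})$. Every factor has norm $O(1/d)$, so $M_{z'}$ changes by $O(d^{-r-2j})$. The change in $d^r\ip e\phi$ is therefore
\[
w(y_z^1)-w(y_z^0)+O(d^{-0.1}\psi_z)+O(X_z)\ge c_2/2,
\]
by~\eqref{eq:sep} and the choice of $c_3$. This holds for all values of the other coins.

The coin vectors for which $\ip e\phi$ lies in a given interval of length $c_2d^{-r}/4$ thus form an antichain. By Sperner's theorem, an antichain in $\{0,1\}^N$ has at most $\binom{N}{\lfloor N/2\rfloor}=O(2^N/\sqrt N)$ elements. There are $N\ge cd^2$ good leaves, so the probability is $O(1/d)$.
\end{proof}

\subsection{Proofs for Section 3.4}

\begin{proof}[\bf Proof of Theorem~\ref{thm:main}]
Assume that Theorem~\ref{thm:law} holds in each dimension $1,\dots,m$. Apply Lemma~\ref{lem:basis} to the span of the given eigenvectors. Membership of $x$ in $S$ is determined by at most $m$ inequalities $\ip{e_i}{\Phi(x)}>t_i$ with unit vectors $e_i$.

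Couple $\nu_a$ and $\nu_{a'}$ as in Theorem~\ref{thm:law}(i), and note that $\eta\le d^{-m-11}$. The two samples satisfy the same inequalities unless they are more than $\eta$ apart, or the first is within $\eta$ of one of the hyperplanes. By Theorem~\ref{thm:law}(ii),
\[
\frac kn\big||S\cap V_a|-|S\cap V_{a'}|\big|\le\eta+\frac{Cm}{d}=O\Big(\frac1{\log n}\Big).\qedhere
\]
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:dichotomy}]
(i) Let $U=(u_1,\dots,u_k)$. By Theorem~\ref{thm:eig}(i), there is an orthonormal basis $U^*$ of the range of $P^*$ with $\|U-U^*\|_F=o(1)$ and first column $u_1$. For $k=2$ its second column has entries $\pm1/\sqrt n$, so only $o(n)$ signs of $u_2$ are wrong.

In general, $U^*$ has $k$ distinct rows at mutual distance $\sqrt{2k/n}$. The matrix $\hat U$ of assigned optimal $k$-means centers satisfies $\|\hat U-U^*\|_F\le2\|U-U^*\|_F=o(1)$. So all but $o(n)$ vertices are assigned a center within $o(n^{-1/2})$ of their row of $U^*$. Each of the $k$ rows has exactly one such center, which proves (i).

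(ii) By Theorem~\ref{thm:eig}(ii), the vectors $u_i$ with $2\le i\le n^{1-J-\delta}$ are low for some fixed $\epsilon$. Including the constant vector $u_1$ only shifts the thresholds. Theorem~\ref{thm:main} shows that every part $S$ has $\disc(S)=O(1/\log n)$.
\end{proof}

\begin{proof}[\bf Proof of Corollary~\ref{cor:k}]
Here $x:=\gamma-\beta=2\sqrt{s\beta/k}+s$. As $\beta\to\infty$,
\[
J=x-\beta\log(1+x/\beta)=\frac{x^2}{2\beta}+O\Big(\frac{x^3}{\beta^2}\Big)\longrightarrow\frac{2s}{k}<1 .
\]
For large $\beta$ we also have $\gamma>1$, so Theorem~\ref{thm:dichotomy}(ii) applies.
\end{proof}

\end{document}
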